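\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[paper=a4paper,textwidth=170mm,textheight=250mm]{geometry}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Aff}{\mathrm{Aff}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the number of features needed for image registration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study registration algorithms that extract $K$ geometric features from each of two images and test the $K^2$ transformations mapping one feature to another. We ask how large $K$ must be for such an algorithm to succeed on all pairs of nearby images, when the features may be computed in any way. For images with $N$ degrees of freedom and the similarity group, we find two thresholds. About $\sqrt{2N}$ features give a distance within a finite factor of the optimal one, whereas with fewer than about $\sqrt N/2$ features every detector misaligns images that are arbitrarily close. When the images may differ by a fixed fraction of their norm, order $N$ features are necessary, so that there are as many candidates as in an exhaustive search at pixel accuracy. We finally give a polynomial-time detector, built on random parametric dictionaries, that attains both counts up to logarithmic factors, the second one for differences of order $1/\log N$. For the affine group it needs far fewer candidates than an exhaustive search.
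\end{abstract}

\section{Introduction}

Two images of an object must usually be aligned before they can be compared. The alignment problem is non convex, and searching the whole transformation group is expensive. A common remedy is to compute a few features in each image separately, each with a position, an orientation and a scale, and to try only the transformations that bring two features into coincidence. This works if at least one feature of the first image reappears in the second. The number of features determines the cost of the method, so it is natural to ask how many are needed.

In this paper, we answer this question in the worst case, for all feature detectors at once. We consider images of resolution $n$, which have $N\approx n^2/2$ degrees of freedom. For every standard planar group containing the rotations, we show that $n$ features give a finite approximation ratio, and that with fewer than $(n-2)/\sqrt8$ the error does not even tend to zero with the distance between the images. For images made of $s$ Gaussian atoms, the error can be made to tend to zero with order $\sqrt s$ features, and not with fewer. We then let the images differ by a fixed fraction of their norm. For translations, rigid motions and similarities, no detector saves more than a constant factor over the $n^P$ candidates of an exhaustive search, where $P$ is the dimension of the group. Table~\ref{tab:summary} summarizes the results.

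\begin{table}[ht]
\footnotesize\centering
\begin{tabular}{|c|c|c|c|}
\hline
Group & $P$ & Finite approximation ratio & Images at distance $\epsilon$\\
\hline\hline
Translations $\R^2$ & 2 & $1$ & $\Theta(n)$\\ \hline
Rigid motions $SE(2)$ & 3 & $\Theta(n)$ & $\Theta(n^{3/2})$\\ \hline
Similarities $SIM(2)$ & 4 & $\Theta(n)$ & $\Omega(n^2)$ and $O(n^2\log n)$\\ \hline
Affine maps $\Aff(2)$ & 6 & $\Theta(n)$ & $n^2$ up to logarithmic factors\\ \hline
\end{tabular}
\caption{\label{tab:summary}Smallest number of features for images of resolution $n$. In the last column, $\epsilon$ is a small constant in the first three rows and is of order $1/\log n$ in the last row.}
\end{table}

Our starting point is the work of Fawzi and Frossard \cite{FF}, who take as features the atoms of a sparse approximation in a parametric dictionary. They bound the registration error in terms of two properties of the dictionary, robust linear independence and transformation inconsistency, and leave the design of suitable dictionaries open. Our lower bounds limit what any dictionary and any sparse coder can achieve, and our upper bounds assume neither property. The lower bounds apply equally to frames computed by SIFT \cite{Lowe}, by MSER \cite{MSER} or by a learned detector, whose repeatability is usually measured experimentally \cite{Miko}. Other worst-case results concern different resources, such as the number of pixels read \cite{KRT} or the cost of an exhaustive search \cite{RSAB}.

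Features also appear in equivariant learning, under the name of frames \cite{Puny}. Dym, Lawrence and Siegel \cite{DLS} show that rotations of point clouds admit no continuous canonical form, and they construct weighted frames that vary continuously. Registration asks for less. Two nearby images need only one feature in common, and all the others may jump. Obstructions to continuity therefore do not settle our question. Indeed, the number of continuous pieces required by a canonical form, which is the genus of Schwarz \cite{Schwarz}, grows linearly with the dimension, while we find a square root.

The closest techniques come from recent work on tree covers of metric spaces. Chen, Tan and Xu \cite{CTX} prove lower bounds with Tucker's lemma. Chen, Huang, Tan and Xu \cite{CHTX} improve them with a cyclic Borsuk--Ulam theorem, which already yields a quadratic relation between the dimension and the number of trees. Petruschka, Petruschka and Tzalik \cite{PPT} arrange $k$ trees in a square array to obtain $O(\sqrt k)$ labelings. Propositions~\ref{prop:quorum} and~\ref{prop:top} below rest on the same two mechanisms. Here the features carry no labels, the group is continuous, and images with symmetries must be handled at all scales. The second threshold has a different origin, the concentration of measure.

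Section~\ref{sec:reg} defines the problem and describes a rule for selecting features. Section~\ref{sec:theory} contains the analysis. The longer proofs are in the appendices.

\section{Registration from features}\label{sec:reg}

\subsection{Preliminaries}

Images are real functions of unit norm in $L^2=L^2(\R^2)$. An affine map $g=(A,b)$, with $gu=Au+b$ and $\det A>0$, acts by the unitary operator $U(g)x=(\det A)^{-1/2}x\circ g^{-1}$. These maps form the group $\Aff(2)$. By a \emph{planar group} we mean $SO(2)$ or one of the groups in Table~\ref{tab:summary}. We write $R_\theta$ for the rotation by $\theta$, $\mathbb I$ for the identity, and $\phi_\gamma=U(\gamma)\phi$. The letters $c,C$ denote positive constants that may change from line to line.

A pixel grid is not preserved by rotations, so we model images of resolution $n$ by the Hermite space
\[
V_n=\{p(u)e^{-n|u|^2/2}:\ p\text{ a polynomial of degree less than }n\},\qquad N=\dim V_n=\frac{n(n+1)}2 .
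\]
Its elements are concentrated in a fixed disc and have details of size about $1/n$. We denote its unit sphere by $\X_n$, and the orthogonal projection onto it by $\Pi$.

\subsection{Problem formulation}

Let $\T$ be a group acting unitarily, and let $\X$ be a class of images. The transformation-invariant distance is the pseudometric $d(x,y)=\inf_{\eta\in\T}\|U(\eta)x-y\|$. It measures the \emph{innovation} between the images, that is, the difference that no transformation explains.

\begin{definition}
A detector with $K$ features is an arbitrary map $F$ that assigns to each $x\in\X$ a nonempty set $F(x)\subset\T$ of at most $K$ elements. The candidates for a pair $(x,y)$ are the transformations $\delta\gamma^{-1}$ with $\gamma\in F(x)$ and $\delta\in F(y)$. The distance achieved by the best candidate is
\[
d_F(x,y)=\min_{\gamma,\delta}\|U(\delta\gamma^{-1})x-y\|=\min_{\gamma,\delta}\|U(\gamma)^{-1}x-U(\delta)^{-1}y\| .
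\]
\end{definition}

We do not require $F$ to be continuous, covariant or computable. In \cite{FF}, the features of $\sum_ic_i\phi_{\gamma_i}$ are the $\gamma_i$. A method that fits a similarity to two matches among $k$ keypoints has $K\le k^2$, with one feature for each ordered pair of keypoints. Matching descriptors only discards candidates, so it cannot decrease $d_F$.

\subsection{Feature selection algorithm}

Suppose that we have $M$ rules $\gamma_1,\dots,\gamma_M:\X\to\T$, each producing one feature, and that rule $i$ behaves well near a set $Z_i\subset\X$. If these sets cover $\X$, one could use all $M$ rules. Algorithm~\ref{alg:select} uses only about $\sqrt{2M}$ of them. It adapts the triangular intersecting family of Erd\H os and Lov\'asz \cite{EL}, known in distributed computing as a quorum system \cite{PW}.

\begin{algorithm}[ht]
\textbf{Input:} an image $x$, and $M=K(K+1)/2$ pairs $(\gamma_i,Z_i)$ arranged in rows of lengths $1,2,\dots,K$.
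\begin{algorithmic}
\STATE \textbf{1.} Find the first row containing an index $i$ with $x\in Z_i$, and select this entire row.
\STATE \textbf{2.} In each later row, select an index $i$ that minimizes $d(x,Z_i)$.
\STATE \textbf{3.} Return $\gamma_i(x)$ for the selected indices.
\end{algorithmic}
\caption{\label{alg:select}Feature selection}
\end{algorithm}

\begin{proposition}\label{prop:quorum}
Suppose that the $Z_i$ cover $\X$. Then Algorithm~\ref{alg:select} selects $K$ indices, and any two images $x,y$ select a common index $i$ with $\min\{d(x,Z_i),d(y,Z_i)\}\le d(x,y)$.
\end{proposition}
\begin{proof}
If Step 1 finds row $t$, then $t+(K-t)$ indices are selected. If both images find the same row, take $i$ in that row with $x\in Z_i$. Otherwise, say that the row of $y$ comes later. It contains an index $j$ with $y\in Z_j$, and the index $i$ that $x$ selects in it satisfies $d(x,Z_i)\le d(x,Z_j)\le d(x,y)$.
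\end{proof}

\section{Theoretical analysis}\label{sec:theory}

We first fix the performance measures. We then treat images that are almost exactly related by a transformation, and afterwards images with a fixed amount of innovation.

\subsection{Analysis framework}

\begin{definition}
A detector has approximation ratio $\Lambda$ if $d_F\le\Lambda d$ on $\X\times\X$. It is $(\epsilon,\alpha)$-reliable if $d(x,y)<\epsilon$ implies $d_F(x,y)\le\alpha$ for all $x,y\in\X$. We denote by $K^*(\epsilon,\alpha)$ the smallest number of features of an $(\epsilon,\alpha)$-reliable detector.
\end{definition}

Reliability is the type of guarantee given in \cite[Theorem 1]{FF}. A detector with ratio $\Lambda$ is $(\epsilon,\Lambda\epsilon)$-reliable for every $\epsilon$. Two orthogonal images are at Euclidean distance $\sqrt2$, so reliability with $\alpha$ close to $\sqrt2$ is a very weak requirement.

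\subsection{Registration performance with small innovation}

\subsubsection{The square-root threshold}

Our first main result determines, within a factor of about $\sqrt8$, how many features are needed for the error to vanish with the innovation.

\begin{theorem}\label{th:sqrt}
Let $\X=\X_n$, and let $\T$ be $SO(2)$, $SE(2)$, $SIM(2)$ or $\Aff(2)$.
\begin{enumerate}
\item[(i)] There is a detector with $n$ features and a finite approximation ratio.
\item[(ii)] If $K^2<n(n-2)/8$, there is $\alpha>0$ such that no detector with $K$ features is $(\epsilon,\alpha)$-reliable for any $\epsilon>0$.
\end{enumerate}
Part (i) also holds, with $\lceil\sqrt{2N}\rceil$ features, for every compact group of orthogonal maps acting on the unit sphere of an $N$-dimensional space.
\end{theorem}

The ratio in (i) depends on $n$. It is uniform over all images, including those with exact or approximate symmetries. We prove (i) in Appendix~\ref{app:ratio}. Part (ii) follows from the next proposition, in which $\angle(g)$ is the largest angle between a nonzero vector $v$ and $Av$, for $g=(A,b)$.

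\begin{proposition}\label{prop:top}
Let $\T$ be a planar group containing the rotations, and let $S$ be the unit sphere of $\mathbb C^m$. Suppose that $\iota:S\to\X$ is continuous and satisfies $\iota(e^{it}w)=U(R_t)\iota(w)$. If $K^2<m$, there is $\beta>0$ with the following property. For every detector with $K$ features and every $\epsilon>0$, there are $x,y\in\iota(S)$ and a rotation $R$ such that
\[
\|U(R)x-y\|<\epsilon,\qquad \angle(R^{-1}\eta)\ge\beta\quad\text{for every candidate }\eta .
\]
One can take $\beta=1/K^2$ if $2K^2\le m$. If no image in $\iota(S)$ is fixed by an element of $\T\setminus\{\mathbb I\}$, the conclusion of Theorem~\ref{th:sqrt}(ii) holds.
\end{proposition}

\begin{proof}
The Fej\'er kernel $\Phi(\theta)=1+2\sum_{k=1}^{m-1}(1-k/m)\cos k\theta$ is nonnegative, and $\Phi(0)=m$. Choose $\beta$ so that $\Phi>K^2$ on $(-\beta,\beta)$. If $2K^2\le m$, restrict $\iota$ to a subsphere so that $m=2K^2$. Then $\Phi(\theta)\ge m\sin^2(1)>K^2$ for $|\theta|<2/m$, which gives $\beta=1/K^2$.

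Suppose that the property fails for some $F$ and $\epsilon$. Let $\theta(\gamma)$ be the argument of $Ae_1$, for $\gamma=(A,b)$. Choose one point $w_0$ on each circle $\{e^{it}w\}$ of $S$, and define $\Psi:S\to\mathbb C^{m-1}$ by
\[
\Psi_k(e^{it}w_0)=\sqrt{2(1-k/m)}\sum_{\gamma\in F(\iota(w_0))}e^{ik(t+\theta(\gamma))},\qquad 1\le k<m .
\]
Choose $\rho>0$ so that $\|w-w'\|<\rho$ implies $\|\iota(w)-\iota(w')\|<\epsilon$. Consider such a pair $w=e^{it}w_0$, $w'=e^{it'}w_0'$. With $x=\iota(w_0)$, $y=\iota(w_0')$ and $R=R_{t-t'}$, we have $\|U(R)x-y\|<\epsilon$. Some candidate therefore satisfies $\angle(R^{-1}\delta\gamma^{-1})<\beta$, and the angles $t+\theta(\gamma)$ and $t'+\theta(\delta)$ then differ by less than $\beta$. Hence
\begin{equation}\label{eq:pos}
\operatorname{Re}\ip{\Psi(w)}{\Psi(w')}=\sum_{\gamma\in F(x),\,\delta\in F(y)}\big[\Phi\big(t+\theta(\gamma)-t'-\theta(\delta)\big)-1\big]>0 .
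\end{equation}
Let $W\subset S$ be finite and $\rho/2$-dense, and put
\[
\widetilde\Psi(w)=\sum_{v\in W}\int_0^{2\pi}\big(\rho-\|w-e^{it}v\|\big)_+\,\Psi(e^{it}v)\,dt .
\]
This map is continuous, and $\widetilde\Psi_k(e^{it}w)=e^{ikt}\widetilde\Psi_k(w)$. It never vanishes, because $\operatorname{Re}\ip{\Psi(w)}{\widetilde\Psi(w)}>0$ by \eqref{eq:pos}. After normalization, it is a map $S^{2m-1}\to S^{2m-3}$ that commutes with the $p$-th roots of unity. For a prime $p\ge m$, these act freely on both spheres. The Borsuk--Ulam theorem for free actions \cite{Dold} states that such a map cannot lower the dimension, which is a contradiction.

For the last statement, $\ip{U(g)x}{x}$ tends to zero as $g$ leaves the compact subsets of $\T$, uniformly for $x$ in the compact set $\iota(S)$. This follows from \eqref{eq:overlap} in Appendix~\ref{app:hermite} by density. By compactness, there is $\alpha>0$ with $\|U(g)x-x\|\ge2\alpha$ whenever $x\in\iota(S)$ and $\angle(g)\ge\beta$. For $\epsilon<\alpha$, the pair found above has $d_F(x,y)\ge2\alpha-\epsilon>\alpha$.
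\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sqrt}(ii)]
For $1\le k<n$, the space $V_n$ contains $\lceil(n-k)/2\rceil$ planes on which $R_t$ acts as a rotation by $kt$, and all these planes can be taken orthogonal. Pair each plane of even frequency $k$ with its own plane of frequency $k-1$. This gives $m\ge n(n-2)/8$ pairs. In the sum of the $j$-th pair, choose a unit vector $\psi_j$ with both components nonzero, and put
\begin{equation}\label{eq:iota}
\iota(w)=\sum_{j=1}^m|w_j|\,U(R_{\arg w_j})\psi_j .
\end{equation}
An affine map that fixes $\iota(w)$ preserves its Gaussian factor, so it is a rotation $R_t$. Both $kt$ and $(k-1)t$ are then multiples of $2\pi$ for some $k$, so $R_t=\mathbb I$. Proposition~\ref{prop:top} applies.
\end{proof}

A detector that ignores the image, and returns $K/2$ coarse and $K/2$ fine rotations, estimates any angle with error $O(1/K^2)$. By Proposition~\ref{prop:top}, looking at the image improves on this by at most a constant factor as long as $K\le(n-2)/4$.

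\subsubsection{General classes of images}

The square root is not specific to $V_n$. The following explicit bound holds for every group and every class.

\begin{theorem}\label{th:class}
Suppose that every image in $\X$ is within $d$-distance $\epsilon$ of a set $Y\subset\X$ of size $\mathcal N$. For every $K\ge1$, there is an $(\epsilon,\alpha)$-reliable detector with $K$ features, where
\[
\alpha=24\,\epsilon\,(2\mathcal N)^{1/M}\log(2\mathcal N),\qquad M=K(K+1)/2 .
\]
In particular, if $\mathcal N=O(\epsilon^{-D})$ and $M>D$, then $\alpha\to0$ as $\epsilon\to0$.
\end{theorem}

\begin{proof}
We decompose $Y$ by ball growing, as in \cite{LS}. Put $\lambda=(2\mathcal N)^{-1/M}$. In one round, pick an available point $z$, and let $B_j$ be the set of available points within distance $6j\epsilon$ of it. Take the least $j\ge0$ with $|B_{j+1}|\le(1+\lambda)|B_j|$. Make $B_j$ a cluster with center $z$, postpone $B_{j+1}\setminus B_j$ to the next round, and repeat with the points outside $B_{j+1}$.

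Since $(1+\lambda)^j\le\mathcal N$, each cluster has radius at most $r=12\epsilon\lambda^{-1}\log\mathcal N$. Clusters of the same round are more than $6\epsilon$ apart. A round postpones at most a fraction $\lambda$ of its points, so no point remains after $M$ rounds.

Let $Z_i$ be the set of images within $\epsilon$ of a cluster of round $i$. Given $x$, let $z$ be the center of the nearest cluster of that round, and choose $\gamma_i(x)$ with $\|U(\gamma_i(x))^{-1}x-z\|\le d(x,z)+\epsilon$. If the round is empty, $\gamma_i$ is arbitrary. Now apply Algorithm~\ref{alg:select}, let $d(x,y)<\epsilon$, and take the common index $i$ of Proposition~\ref{prop:quorum}. One image is within $2\epsilon$ of a cluster of round $i$, and the other is within $3\epsilon$. Their nearest clusters therefore coincide, and $d_F(x,y)\le2r+7\epsilon\le\alpha$.
\end{proof}

\begin{example}[Sparse images, $\T=SIM(2)$]
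Let $\phi$ be the anisotropic Gaussian of \cite{FF}. Let $\X$ consist of the normalized nonnegative combinations of $s\ge2$ atoms $\phi_\gamma$, with arbitrary orientations, centers in a disc around the origin, and scales in a compact interval of positive length. This class is a Lipschitz image of a compact parameter set of dimension $5s-1$. By Theorem~\ref{th:class}, $\lceil\sqrt{10s}\rceil$ features achieve any accuracy $\alpha$ for small enough $\epsilon$. There are then $O(s)$ candidates, against $s^2$ when the atoms are the features.

Conversely, $K^2\ge\lfloor s/2\rfloor$ is necessary. Take $m=\lfloor s/2\rfloor$ in \eqref{eq:iota}, let each $\psi_j$ be a sum of two atoms with different centers, choose all $2m$ scales distinct, and normalize $\iota(w)$. Distinct Gaussians are linearly independent, so a similarity fixing $\iota(w)$ permutes its atoms. Its dilation factor is then $1$, so it fixes each atom. It thus fixes two points and is the identity, and Proposition~\ref{prop:top} applies.
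\end{example}

\subsection{Registration performance in the general case}

\subsubsection{Bound on the number of features}

We now keep the innovation fixed as the resolution grows. An exhaustive search over a bounded part of $\T$ at accuracy $1/n$ tests order $n^P$ transformations. Our second main result shows that features cannot reduce this number when $P\le4$.

\begin{theorem}\label{th:noise}
Let $\X=\X_n$, and let $\T$ be a planar group of dimension $P$. For every $\alpha<\sqrt2$ there is $c>0$ such that, for all $n$ and all $0<\epsilon\le1$,
\[
K^*(\epsilon,\alpha)\ge c\min\big\{\epsilon^2n^2,\ (\epsilon^2n)^{P/2}\big\}.
\]
For fixed $0<\epsilon<\alpha\le1$, the number $K^*(\epsilon,\alpha)$ is $\Theta(n)$ for $\R^2$, $\Theta(n^{3/2})$ for $SE(2)$, and between $\Omega(n^2)$ and $O(n^2\log n)$ for $SIM(2)$.
\end{theorem}

The proof is in Appendix~\ref{app:noise}. The idea is to color the group red and blue at random. The images with only red features and those with only blue features both have measure at least $e^{-O(K)}$. On a sphere of dimension much larger than $K$, two such sets are close. This gives two nearby images with no feature in common.

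For similarities, taking $\alpha=1$ and $\epsilon=1/\Lambda$ shows that every detector has $\Lambda\ge c(N/K)^{1/4}$. The ratio in Theorem~\ref{th:sqrt} must therefore grow with the resolution, and a ratio independent of the resolution requires $\Omega(N)$ features.

\subsubsection{Random dictionaries}

The detectors of Theorems~\ref{th:sqrt} and~\ref{th:class} are not efficient. We now give an efficient one. Let $\T$ be any group acting unitarily, let $V\subset L^2$ be any subspace of dimension $N$, with projection $\Pi$ and unit sphere $\X$, and put $T_\gamma=\Pi U(\gamma)^{-1}\Pi$. Fix $0<\alpha\le1$ and $0<\epsilon\le1/3$. Let $\T_d\subset\T$ be a finite set containing $\mathbb I$, such that every $T_g$ is within $\epsilon$ of some $T_\gamma$, $\gamma\in\T_d$, in operator norm. Set
\[
L=\log\frac{N|\T_d|}{\epsilon},\qquad a=\frac{\alpha^2}{24},\qquad w=2\sqrt L,\qquad \lambda=\frac{132\,w}{a},\qquad t=\frac{a}{3456\,w}.
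\]
A generating function $\phi\in V$ defines the dictionary $\{\phi_\gamma:\gamma\in\T_d\}$. For an image $x$, we give the atom $\phi_\gamma$ the score
\[
\ip{x}{\phi_\gamma}+\lambda\|T_\gamma x\| ,
\]
and we let $\gamma_\phi(x)$ be a maximizer. The first term is the correlation used in matching pursuit and in max filtering \cite{CIMP}. The second favors transformations that keep the image close to $V$.

\begin{definition}
For $j=1,2,3$, the function $\phi$ is $j$-sharp for $x$ if $\ip{T_\gamma x}{T_{\gamma'}x}\ge1-(4-j)a$ whenever the scores of $\gamma$ and $\gamma'$ are both within $2jt$ of the maximum.
\end{definition}

Sharpness means that all nearly best atoms normalize the image in nearly the same way. Put $h=\lceil C_0NL\epsilon^2/t^2\rceil$ with $C_0$ a large absolute constant, $M_0=200NL$ and $\ell=\lceil\sqrt{hM_0}\rceil$. We draw, once and for all, an array of independent standard Gaussian vectors in $V$, with $\lceil M_0/\ell\rceil$ rows of length $\ell$. Algorithm~\ref{alg:random} takes $h$ representatives from each row, so that some of them may be corrupted, as in Byzantine quorum systems \cite{MR}.

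\begin{algorithm}[ht]
\textbf{Input:} an image $x$, and the array of generating functions.
\begin{algorithmic}
\STATE \textbf{1.} Select an entire row with the largest number of functions that are $2$-sharp for $x$.
\STATE \textbf{2.} In every row with at least $h$ functions that are $1$-sharp for $x$, select $h$ of them.
\STATE \textbf{3.} Return $\gamma_\phi(x)$ for the selected functions $\phi$.
\end{algorithmic}
\caption{\label{alg:random}Feature extraction with random dictionaries}
\end{algorithm}

\begin{theorem}\label{th:random}
There are absolute constants $c,C$ such that, if $\epsilon\le c\alpha^4/L$, then with probability at least $0.9$ over the array, Algorithm~\ref{alg:random} is an $(\epsilon,\alpha)$-reliable detector with
\[
K\le C\big(\sqrt{NL}+\epsilon\,\alpha^{-2}NL^{3/2}\big).
\]
Given the matrices $T_\gamma$, it uses a number of real operations polynomial in $N$, $|\T_d|$ and $L$.
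\end{theorem}

The proof is in Appendix~\ref{app:random}. For $V_n$ and any planar group, one can take $|\T_d|\le(n/\epsilon)^C$ by Lemma~\ref{lem:hermite}(c), so $L=O(\log(n/\epsilon))$. If $\epsilon\le c\alpha^4/(nL)$, we obtain $O(n\sqrt L)$ features, close to the count in Theorem~\ref{th:sqrt}. If $\alpha$ is fixed and $\epsilon$ is a small multiple of $1/\log n$, we obtain $O(n^2\sqrt{\log n})$ features. By Theorem~\ref{th:noise}, this is optimal up to logarithmic factors for $SIM(2)$ and $\Aff(2)$. For the affine group it gives $O(n^4\log n)$ candidates in place of $n^6$.

\section{Conclusions}

We have shown that registration under similarities needs order $\sqrt N$ features for the error to vanish with the innovation, and order $N$ features to tolerate a fixed innovation. The first count is tight up to a constant and the second up to a logarithm. The lower bounds concern guarantees for all pairs of images, and the candidates before any local refinement. They do not conflict with the success of a few features on typical images. Two questions remain open. Our bounds do not determine the exact dependence on $\epsilon$ between the two regimes, and we have no explicit upper bound on the ratio in Theorem~\ref{th:sqrt}.

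\appendix

\section{Properties of the image model}\label{app:hermite}

Fix a right-invariant Riemannian distance $\varrho$ on the planar group $\T$. Put $|g|=\varrho(g,\mathbb I)$, so that $\varrho(g,g')=|g'g^{-1}|$. Near the identity, $|g|$ is comparable to $\|A-I\|+|b|$. Let $\mu$ be the uniform probability measure on $\X_n$. We use two standard forms of concentration \cite{Ledoux}. A $1$-Lipschitz function exceeds its mean by $\tau$ with probability at most $2e^{-cN\tau^2}$, and Borel sets satisfy
\begin{equation}\label{eq:conc}
\mu(\Omega_1)\mu(\Omega_2)\le4\exp\big(-cN\operatorname{dist}(\Omega_1,\Omega_2)^2\big).
\end{equation}

\begin{lemma}\label{lem:hermite}
The following hold with constants independent of $n$.
\begin{enumerate}
\item[(a)] $\|(U(g)-I)\Pi\|\le Cn|g|$.
\item[(b)] There is an orthogonal map $O_g$ of $V_n$ with $\int\|U(g)x-O_gx\|^2\,d\mu(x)\le C|g|$.
\item[(c)] Let $0<r\le1/2$. If $\|\Pi U(g)\Pi\|\ge r$, then $\|A\|,\|A^{-1}\|\le(n/r)^C$ and $|b|\le8(1+\|A\|)/r$. The operators $\Pi U(g)\Pi$ have an $r$-net of size $(n/r)^C$.
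\item[(d)] For every $\alpha'<\sqrt2$ there is $C_1$ such that, for $n\ge C_1$, the set
\[
\mathcal G=\{x\in\X_n:\ \|U(g)x-x\|\ge\alpha'\text{ whenever }|g|\ge C_1/n\}
\]
has $\mu(\mathcal G)\ge0.9$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a), (b). The space $V_n$ is spanned by the Hermite functions of degree less than $n$. In terms of the ladder operators, $u_j=(a_j+a_j^*)/\sqrt{2n}$ and $\partial_j=\sqrt{n/2}\,(a_j-a_j^*)$. For $\xi$ in the Lie algebra, the generator $D$ of $U(\exp s\xi)$ is a combination of $1$, the $\partial_i$ and the $u_j\partial_i$. Hence $\|D\Pi\|\le Cn|\xi|$, and $D$ changes the degree by at most two. The commutator $[D,\Pi]$ thus has rank $O(n)$ and trace norm at most $CN|\xi|$. Integrating in $s$ gives
\[
\|(U(\exp\xi)-I)\Pi\|\le Cn|\xi|,\qquad \|[U(\exp\xi),\Pi]\|_{\rm tr}\le CN|\xi| .
\]
Both left sides are subadditive under products, and every $g$ is a product of exponentials with $\sum|\xi_i|\le2|g|$. This proves (a). Since $(I-\Pi)U(g)\Pi$ is a contraction, it also gives $\|(I-\Pi)U(g)\Pi\|_{HS}^2\le CN|g|$. Let $O_g|T|$ be a polar decomposition of the contraction $T=\Pi U(g)\Pi$ on $V_n$. Then
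\[
\|(U(g)-O_g)\Pi\|_{HS}^2=2N-2\tr|T|\le2N-2\|T\|_{HS}^2=2\|(I-\Pi)U(g)\Pi\|_{HS}^2 ,
\]
and dividing by $N$ proves (b).

(c). Let $\sigma_1,\sigma_2$ be the singular values of $A$. If $x$ and $y$ are supported in a disc $B$ of radius $\rho$, then $gB\cap B$ has area at most $4\rho^2\prod_i\min(\sigma_i,1)$. Therefore
\begin{equation}\label{eq:overlap}
|\ip{U(g)x}{y}|\le4\rho^2\|x\|_\infty\|y\|_\infty\prod_i\min(\sigma_i,\sigma_i^{-1})^{1/2}.
\end{equation}
If $B$ is centered at the origin, the left side vanishes for $|b|>\rho(1+\|A\|)$. For $x\in\X_n$ we have $\||u|x\|\le2$ and $\|x\|_\infty\le C\|x\|_{H^2}\le Cn^2$. Restricting $x,y\in\X_n$ to the disc of radius $8/r$ thus changes $\ip{U(g)x}{y}$ by at most $r/2$, and the bounds on $A$ and $b$ follow. By (a), a grid of step $(r/n)^C$ on this range of parameters gives a net for the operators of norm at least $r$. Applying this with $r/2$, and adding one of the remaining operators if there is any, gives the net.

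(d). Fix $\tau>0$ with $2-8\tau\ge\alpha'^2$. We first show that $\tr(\Pi U(g))\le2\tau N$ if $|g|\ge C_1/n$ and $n\ge C_1$. Let $B_j$ multiply each of the $k+1$ Hermite functions of degree $k$ by $e^{-jk/n}$. The functions $e^{-js}$, $j\ge1$, span a dense subspace of $L^1(\R^+,s\,ds)$. Approximating the indicator of $[0,1]$, as in Karamata's Tauberian argument, we obtain a finite combination with coefficients independent of $n$ such that $\|\Pi-\sum_jc_jB_j\|_{\rm tr}\le\tau N$ for large $n$.

By Mehler's formula \cite{Than}, the kernel of $B_j$ is a positive multiple of
\[
\exp\big(-\kappa(|u|^2+|v|^2)-\kappa'|u-v|^2\big),\qquad \kappa=\frac n2\tanh\frac j{2n},\quad \kappa'=\frac{n}{2\sinh(j/n)} .
\]
For fixed $j$, we have $\kappa\to j/4$, $\kappa'\sim n^2/(2j)$ and $\tr B_j=O(N)$. The Cauchy--Schwarz inequality gives
\[
0\le\tr(B_jU(g))=(\det A)^{1/2}\int B_j(u,gu)\,du\le\tr B_j\,\big(\E\,e^{-2\kappa'|gu-u|^2}\big)^{1/2},
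\]
where $u$ has density proportional to $e^{-2\kappa|u|^2}$. Since $\|A-I\|+|b|\ge cC_1/n$, one coordinate of $\sqrt{2\kappa'}(gu-u)$ is a possibly constant Gaussian variable $Z$ with $\E Z^2\ge cC_1^2$. Among Gaussian variables, $\E e^{-Z^2}\to0$ as $\E Z^2\to\infty$. The trace bound follows for large $C_1$.

The function $x\mapsto\ip{U(g)x}{x}$ is $2$-Lipschitz on $\X_n$ and has mean at most $2\tau$. It exceeds $3\tau$ with probability at most $2e^{-c\tau^2N}$. By (c), the operators $\Pi U(g)\Pi$ with $|g|\ge C_1/n$ contain a $\tau$-net of size $(n/\tau)^C$. A union bound shows that, for large $n$ and with probability at least $0.9$, we have $\ip{U(g)x}{x}\le4\tau$ for all these $g$.
\end{proof}

\section{Proof of Theorem~\ref{th:sqrt}(i)}\label{app:ratio}

In this appendix the constants may depend on the group and on the space. We construct $N$ rules $\gamma_i$ and sets $Z_i$ covering $\X$ such that
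\begin{equation}\label{eq:goal}
\|U(\gamma_i(x))^{-1}x-U(\gamma_i(z))^{-1}z\|\le C\,d(x,z)\qquad(x\in\X,\ z\in Z_i).
\end{equation}
This suffices. Take $K$ with $K(K+1)/2\ge N$, which is $K=n$ for $V_n$, and apply Algorithm~\ref{alg:select}, repeating a rule if necessary. For the common index $i$ of Proposition~\ref{prop:quorum},
\[
d_F(x,y)\le C\inf_{z\in Z_i}\big(d(x,z)+d(y,z)\big)\le3C\,d(x,y).
\]

\subsection{Compact groups}

Let $G$ be a compact group of orthogonal maps of a finite-dimensional space $V$, and put $d_G(x,y)=\min_{g\in G}\|gx-y\|$. A \emph{section} is a map $\sigma:V\to V$ that is constant on orbits and satisfies $\sigma(x)\in Gx$. It is \emph{$\Lambda$-stable at $x$} if $\|\sigma(y)-\sigma(x)\|\le\Lambda d_G(x,y)$ for all $y$. We use the facts that $G$ is a real algebraic set and that first-order definitions preserve semialgebraic sets \cite{BCR}.

\begin{lemma}\label{lem:sections}
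There are an integer $D$ and positively homogeneous sections $\sigma_\tau$, $\tau\in[1,2]$, such that $(\tau,x)\mapsto\sigma_\tau(x)$ is semialgebraic and the following holds. For every finite $S\subset[1,2]$ there is $\Lambda$ such that, at each point of $V$, the section $\sigma_\tau$ is $\Lambda$-stable for all but at most $D$ values $\tau\in S$.
\end{lemma}

\begin{proof}
We use induction on the codimension of the fixed space $V^G$. If it is zero, take the identity. Otherwise, let $\Sigma$ be the unit sphere of $(V^G)^\perp$. The stabilizer $H$ of a point $z\in\Sigma$ has a larger fixed space, so the lemma holds for $H$.

Let $\mathcal P_z(x)$ be the set of points of $Gx$ nearest to $z$. We claim that for some $\rho>0$, whenever $d_G(x,z),d_G(y,z)\le2\rho$, these sets are $H$-orbits and
\begin{equation}\label{eq:slice}
d_H(\mathcal P_z(x),\mathcal P_z(y))\le C\,d_G(x,y).
\end{equation}
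Indeed, the nearest-point projection $\pi$ onto the compact manifold $Gz$ is smooth and equivariant near $Gz$. The set $\mathcal P_z(x)=\{x'\in Gx:\pi(x')=z\}$ is thus an $H$-orbit. For $z'\in Gz$ near $z$, choose smoothly $g(z')\in G$ with $g(z')z=z'$. The map $x\mapsto g(\pi(x))^{-1}x\in\mathcal P_z(x)$ is smooth, hence Lipschitz on a ball of radius $6\rho$ about $z$. This ball contains representatives of $Gx$ and $Gy$ at distance $d_G(x,y)$, which proves \eqref{eq:slice}.

Choose $z_1,\dots,z_q\in\Sigma$ such that the sets $\{d_G(\cdot,z_j)<\rho_j\}$ cover $\Sigma$. Let $\sigma^j_\tau$ and $D_j$ be given by induction for their stabilizers. For $x\in\Sigma$, let $j$ be the first index with $d_G(x,z_j)\le\tau\rho_j$, and put $\sigma_\tau(x)=\sigma^j_\tau(\mathcal P_{z_j}(x))$. Extend by $\sigma_\tau(v+sx)=v+s\sigma_\tau(x)$ for $v\in V^G$ and $s\ge0$. This is a semialgebraic family of positively homogeneous sections.

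Given $S$, choose $\zeta>0$ so that, for each $j$, the numbers $\tau\rho_j$, $\tau\in S$, are more than $2\zeta$ apart. Let $\Lambda_j$ be given by induction, and fix $x\in\Sigma$. Discard $\tau$ if $|d_G(x,z_j)-\tau\rho_j|\le\zeta$ for some $j$. Discard it also if, for some $j$ with $d_G(x,z_j)\le2\rho_j$, the section $\sigma^j_\tau$ is not $\Lambda_j$-stable on $\mathcal P_{z_j}(x)$. At most $D=q+\sum_jD_j$ values are discarded, and $D$ does not depend on $S$.

Take a remaining $\tau$ and $y\in\Sigma$. If $d_G(x,y)\le\zeta$, both points use the same index $j$, and \eqref{eq:slice} gives $\|\sigma_\tau(x)-\sigma_\tau(y)\|\le C\Lambda_jd_G(x,y)$. Otherwise this norm is at most $2\le2d_G(x,y)/\zeta$. We thus have stability within $\Sigma$, with some constant $\Lambda'$ independent of $x$. For $s\ge0$, we have $|s-1|\le d_G(x,sy)$ and $d_G(x,y)\le2d_G(x,sy)$, so
\[
\|\sigma_\tau(sy)-\sigma_\tau(x)\|\le(1+2\Lambda')\,d_G(x,sy).
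\]
This extends to positive multiples of $x$ by homogeneity, and every section is $1$-stable at $0$. Components in $V^G$ add the same amount to both squared distances. Hence $\Lambda=1+2\Lambda'$ works.
\end{proof}

The number $D$ may be very large. A counting argument removes it.

\begin{lemma}\label{lem:count}
Let $\X$ be the unit sphere of an $N$-dimensional space, and let $J:\X\to V$ be semialgebraic. There are $\Lambda$ and $N$ of the sections $\sigma_\tau$ such that, for every $x\in\X$, one of them is $\Lambda$-stable at $J(x)$.
\end{lemma}

\begin{proof}
Cover $\X$ by two stereographic charts $\R^{N-1}$. In each chart, the $\Lambda$-stability of $\sigma_\tau$ at $J(x)$ is decided by the signs of a fixed finite list of polynomials in $(x,\tau,\Lambda)$. Take $S$ of size $T$, and $\Lambda$ from Lemma~\ref{lem:sections}. The set of unstable $\tau\in S$ is then decided by the signs of $O(T)$ polynomials of bounded degree in $N-1$ variables. Such polynomials have at most $CT^{N-1}$ sign patterns in $\{-,0,+\}$, with $C$ independent of their coefficients \cite{PR}. Each unstable set has at most $D$ elements. So at most $2^DCT^{N-1}$ subsets of $S$ are contained in an unstable set. For large $T$ this is less than $\binom TN$.
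\end{proof}

For a compact group, take $J(x)=x$ and let $\sigma_1,\dots,\sigma_N$ be these sections. Let $Z_i$ be the set where $\sigma_i$ is $\Lambda$-stable, and choose $\gamma_i(x)$ with $\gamma_i(x)^{-1}x=\sigma_i(x)$. This gives \eqref{eq:goal}. It proves the last statement of Theorem~\ref{th:sqrt} and the case $SO(2)$.

\subsection{The groups $SE(2)$, $SIM(2)$ and $\Aff(2)$}

We reduce to rotations by the classical normalization of moments. For $f=U(g)x$ with $x\in\X_n$, let $b$ and $\Sigma$ be the mean and covariance of the density $f^2$. Put $\nu(f)=(A,b)$, where $A$ is $I$, $(\tr\Sigma/2)^{1/2}I$ or $\Sigma^{1/2}$ for the three groups respectively. Let $\hat f=U(\nu(f))^{-1}f$. An element of $\T$ that maps one normalized function to another is a rotation, so $\hat f$ is a rotation of $\hat x$.

Suppose that $\|f-y\|\le1$ with $y\in\X_n$. Then $g$ lies in a fixed compact set, by Lemma~\ref{lem:hermite}(c). By the Cauchy--Schwarz inequality, the first two moments of $f^2$ and $y^2$ differ by at most $C\|f-y\|$. The same holds for $\nu(f)$ and $\nu(y)$, because the covariances lie in a compact set of positive definite matrices. Lemma~\ref{lem:hermite}(a) gives $\|\hat f-\hat y\|\le C\|f-y\|$. Since all distances are at most $2$, we conclude that
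\begin{equation}\label{eq:moments}
d_{SO(2)}(\hat x,\hat y)\le C\,d(x,y)\qquad(x,y\in\X_n).
\end{equation}
(For $\T=\R^2$ the same argument leaves no rotation, so the single feature $\nu(x)$ has a finite ratio, as stated in Table~\ref{tab:summary}.)

The functions $\hat x$ need not lie in $V_n$. Let $\Pi'$ project onto the span $V'$ of the Hermite functions of degree less than $n'$. We claim that, for every compact $Q\subset\Aff(2)$, there is $n'$ such that
\begin{equation}\label{eq:proj}
\|f-f'\|\le C\|\Pi'(f-f')\|\qquad\text{for all }f,f'\in\{U(g)x:g\in Q,\ x\in\X_n\}.
\end{equation}
We use the following local division theorem \cite[Section II.D]{GR}. Let $\Phi_1,\dots,\Phi_q$ be holomorphic on a neighborhood $\Omega$ of a point. There are a smaller neighborhood $\Omega'$ and a constant $C$ such that every bounded holomorphic $\Psi$ on $\Omega$, whose germ at the point lies in the ideal of the $\Phi_k$, can be written $\Psi=\sum_kf_k\Phi_k$ on $\Omega'$ with $|f_k|\le C\sup_\Omega|\Psi|$.

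The function $\Phi=U(g)x-U(g')x'$ is a difference of two polynomials times Gaussians. Near any real value of $(g,x,g',x')$, it extends to a bounded holomorphic map into complex $L^2$. Let $\Phi_k$ be its Hermite coefficients. The ring of holomorphic germs is Noetherian, so their germs lie in the ideal of the first $q$ of them, for some $q$. Apply the division theorem to all finite sums $\sum_ke_k\Phi_k$ with $\sum_k|e_k|^2=1$. This gives $\|\Phi\|\le C\sum_{k\le q}|\Phi_k|$ on $\Omega'$, and \eqref{eq:proj} follows by compactness.

Take $Q$ to contain all $R_\theta\nu(x)^{-1}$, $x\in\X_n$, and put $J(x)=\Pi'\hat x$. If $x=p(u)e^{-n|u|^2/2}$ and $\nu(x)=(A,b)$, the Hermite coefficients of $\hat x$ are
\[
(\det A)^{1/2}\int p(Au+b)H_k(u)\,e^{-n(|Au+b|^2+|u|^2)/2}\,du ,
\]
where the $H_k$ are polynomials. Up to a positive factor independent of $k$, these are Gaussian moments, and they are rational in $(x,A,b)$. The map $\nu$ is semialgebraic on $\X_n$. Thus $J(x)$ is a positive multiple of a semialgebraic function of $x$. Since the sections are positively homogeneous, Lemma~\ref{lem:count} applies to $J$ and to $SO(2)$ acting on $V'$.

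Let $Z_i$ be the set of $z\in\X_n$ such that $\sigma_i$ is $\Lambda$-stable at $J(z)$. Put $\gamma_i(x)=\nu(x)R$, where the rotation $R$ satisfies $U(R)^{-1}J(x)=\sigma_i(J(x))$. The projection $\Pi'$ commutes with rotations, so $\Pi'U(\gamma_i(x))^{-1}x=\sigma_i(J(x))$. Now \eqref{eq:proj}, stability and \eqref{eq:moments} give \eqref{eq:goal}. \qed

\section{Proof of Theorem~\ref{th:noise}}\label{app:noise}

\subsection{Lower bound}

Fix $\alpha'\in(\alpha,\sqrt2)$. Since $K^*\ge1$ is nondecreasing in $\epsilon$, we may assume that $n\ge C_1$ and $\epsilon\le\alpha'-\alpha$. Let $\mathcal G$ be as in Lemma~\ref{lem:hermite}(d), and put $r=C_1/n$. Split $\mathcal G$ into finitely many Borel sets of diameter at most $\epsilon/4$, and let $\tilde x$ be a fixed representative of the set containing $x$. We evaluate $F$ only at these representatives, so no measurability of $F$ is needed.

Let $c_1$ be a small constant. The ball $\{|g|\le c_1\epsilon^2\}$ contains a set $\Gamma$ with pairwise distances larger than $8r$ and $|\Gamma|\ge c(\epsilon^2n)^P$. Suppose that $F$ has $K$ features, where $2K^2\le|\Gamma|$ and $K\le c_2\epsilon^2N$ for a small constant $c_2$. We show that $F$ is not $(\epsilon,\alpha)$-reliable.

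Say that a pair $(x,y)\in\mathcal G^2$ \emph{misses} $g$ if all the candidates for $(\tilde x,\tilde y)$ are at distance more than $4r$ from $g$. Each pair misses at least half of $\Gamma$. We can thus fix $g\in\Gamma$ that is missed by a set of pairs of measure at least $0.4$. By Lemma~\ref{lem:hermite}(b) and Markov's inequality, the set
\[
\mathcal G'=\{x\in\mathcal G:\ \|U(g)x-O_gx\|\le\epsilon/4\}
\]
satisfies $\mu(\mathcal G\setminus\mathcal G')\le0.1$ for small $c_1$. So the pairs in $\mathcal G'\times\mathcal G$ that miss $g$ have measure at least $0.3$.

We now use a random coloring, as in the set disjointness protocol of \cite{HW}. Let $Z$ be a maximal $r$-separated subset of $\T$, and color its points red or blue, independently and uniformly. Define
\begin{align*}
\Omega_1&=\{x\in\mathcal G':\ \text{all points of $Z$ within $2r$ of $gF(\tilde x)$ are red}\},\\
\Omega_2&=\{y\in\mathcal G:\ \text{all points of $Z$ within $2r$ of $F(\tilde y)$ are blue}\}.
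\end{align*}
Each condition involves at most $CK$ points, because the metric is homogeneous and $r\le1$. If $(x,y)$ misses $g$, the two sets of points are disjoint, since $\varrho(g\gamma,\delta)=\varrho(g,\delta\gamma^{-1})>4r$. Some coloring therefore has $\mu(\Omega_1)\mu(\Omega_2)\ge0.3\cdot4^{-CK}$.

Apply \eqref{eq:conc} to $O_g\Omega_1$ and $\Omega_2$. For small $c_2$, it gives $x\in\Omega_1$ and $y\in\Omega_2$ with $\|O_gx-y\|<\epsilon/4$. Hence $\|U(g)\tilde x-\tilde y\|<\epsilon$. Let $\eta=\delta\gamma^{-1}$ be a candidate for $(\tilde x,\tilde y)$. We have $|\eta g^{-1}|=\varrho(g\gamma,\delta)>r$, since otherwise a point of $Z$ within $r$ of $\delta$ would have both colors. As $\tilde y\in\mathcal G$,
\[
\|U(\eta)\tilde x-\tilde y\|\ge\|U(\eta g^{-1})\tilde y-\tilde y\|-\|U(g)\tilde x-\tilde y\|>\alpha'-\epsilon\ge\alpha .
\]
This proves the lower bound.

\subsection{Upper bounds}

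These are attained by detectors that ignore the image. Let $\|U(g)x-y\|<\epsilon$, where $g=(A,b)$ is a similarity. Exchanging $x$ and $y$ if necessary, we may assume that its dilation factor is at most $1$. By Lemma~\ref{lem:hermite}(c), this factor is at least $(2n)^{-C}$, and $|b|\le32$. Round $b$, the angle and the logarithm of the factor to multiples of $c/n$. The result $\eta$ satisfies $|\eta g^{-1}|=O(c/n)$. By Lemma~\ref{lem:hermite}(a), for small $c$,
\[
\|U(\eta)x-y\|\le\|U(g)x-y\|+\|U(\eta g^{-1})y-y\|\le\alpha .
\]
The number $m$ of rounded linear parts is $1$, $O(n)$ or $O(n^2\log n)$ for the three groups. For an integer $1\le k\le n$, write $\eta=\delta\gamma^{-1}$, where $\delta$ is a translation on the grid of step $kc/n$, and $\gamma^{-1}$ consists of the linear part and one of $k^2$ residual translations. Let $F$ return all these $\delta$ and $\gamma$. Then $K=O(n^2/k^2+k^2m)$. Taking $k=\lceil n^{1/2}\rceil$, $\lceil n^{1/4}\rceil$ and $1$ gives the three bounds. \qed

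\section{Proof of Theorem~\ref{th:random}}\label{app:random}

For small $c$, the hypothesis gives $4\lambda\epsilon\le t$. In particular, $4\epsilon\le a$ and $t/\epsilon\ge10^4\sqrt L$. It also gives $h\le2NL$, so that $\ell\ge10h$, and the size $M$ of the array lies between $M_0$ and $2M_0$. The algorithm selects at most $\ell+h\lceil M_0/\ell\rceil=O(\sqrt{hM_0})$ functions, which is the stated bound on $K$. Scores and sharpness are computed by enumerating $\T_d$ and its pairs. It remains to prove reliability.

Put $\mathcal O(x)=\{T_\gamma x:\gamma\in\T_d\}$. This subset of the unit ball contains $x$. The score of $z=T_\gamma x$ is $S_\phi(z)=\ip z\phi+\lambda\|z\|$. Let $\mathcal O_s(x)$ be the set of points whose score is within $s$ of the maximum.

\medskip\noindent\emph{Step 1: for a fixed $x$, a Gaussian $\phi$ is $3$-sharp with probability at least $7/8$.}
Let $W=\max_{z\in\mathcal O(x)}|\ip z\phi|$, so that $\E W\le w$. With probability at least $15/16$, we have $W\le16w$. Comparing with the score of $x$ then shows that every $z\in\mathcal O_{6t}(x)$ satisfies
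\[
1-\|z\|\le(2W+6t)/\lambda\le33w/\lambda=a/4 .
\]
Let $z_*$ be a maximizer, and put $f(\phi)=S_\phi(z_*)$. Let $E$ be the event that some $z\in\mathcal O_{6t}(x)$ has $\|z-z_*\|>\sqrt a/2$. Take an independent standard Gaussian $\psi$, and put $\sigma=12t/\sqrt a$. We always have $f(\phi+\sigma\psi)\ge f(\phi)+\sigma\ip{z_*}\psi$. On $E$, the right side can be increased by $(\sigma\ip{z-z_*}\psi-6t)_+$. The variable $\sigma\ip{z-z_*}\psi$ has standard deviation at least $6t$, so this term has mean at least $t/3$ over $\psi$. On the other hand, $\phi+\sigma\psi$ has the law of $\sqrt{1+\sigma^2}\,\phi$, and $f(\sqrt{1+\sigma^2}\,\phi)\le f(\phi)+\sigma^2W/2$. Taking expectations,
\[
\Pr(E)\le\frac{3\sigma^2w}{2t}=\frac{216\,tw}{a}=\frac1{16}.
\]
Outside the two exceptional events, all $z,z'\in\mathcal O_{6t}(x)$ satisfy $2\ip z{z'}=\|z\|^2+\|z'\|^2-\|z-z'\|^2\ge2-2a$.

\medskip\noindent\emph{Step 2: sharpness passes to nearby images.}
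Suppose that $\|U(\eta)x-y\|<\epsilon$. Then $\|T_\gamma x-T_{\eta\gamma}y\|<\epsilon$ for all $\gamma\in\T$, so $\mathcal O(x)$ and $\mathcal O(y)$ are within Hausdorff distance $2\epsilon$. Say that $(x,y)$ \emph{disturbs} $\phi$ if there are $z\in\mathcal O(x)$ and $z'\in\mathcal O(y)$ with
\[
\|z-z'\|\le2\epsilon,\qquad|\ip{z-z'}\phi|>t/2 .
\]
If $\phi$ is not disturbed, such nearby points have scores within $t/2+2\lambda\epsilon\le t$ of each other. The two maxima then differ by at most $t$, and every point of $\mathcal O_s(y)$ is within $2\epsilon$ of $\mathcal O_{s+2t}(x)$. This has two consequences for an undisturbed $\phi$.
\begin{enumerate}
\item[(A)] If $\phi$ is $j$-sharp for $x$, with $j\in\{2,3\}$, then it is $(j-1)$-sharp for $y$.
\item[(B)] If $\phi$ is $1$-sharp for $x$, then $v=U(\gamma_\phi(x))^{-1}x$ and $v'=U(\gamma_\phi(y))^{-1}y$ satisfy $\|v-v'\|\le\alpha$.
\end{enumerate}
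For (A), the inner products change by at most $4\epsilon\le a$. For (B), we have $\ip{\Pi v}{\Pi v'}\ge1-3a-2\epsilon\ge1-4a$. The components of the unit vectors $v,v'$ outside $V$ thus have squared norm at most $8a$. Hence $\ip v{v'}\ge1-12a$, and $\|v-v'\|^2\le24a=\alpha^2$.

\medskip\noindent\emph{Step 3: with probability at least $0.98$, every pair disturbs fewer than $h$ functions of the array.}
With probability at least $0.99$, all the functions have norm at most $\rho=10\sqrt{MN}$. Take an $\epsilon/\rho$-net of $\X$ of size at most $(3\rho/\epsilon)^N\le e^{8NL}$. If $(x,y)$ disturbs $\phi$, the nearest net points $x_0,y_0$ satisfy
\[
\|T_\gamma x_0-T_\delta y_0\|\le4\epsilon,\qquad|\ip{T_\gamma x_0-T_\delta y_0}\phi|>t/4
\]
for some $\gamma,\delta\in\T_d$. For fixed $x_0,y_0$, this event has probability $p\le2|\T_d|^2e^{-t^2/(512\epsilon^2)}$. Since $t/\epsilon\ge10^4\sqrt L$, we have $Mp\le e^{-t^2/(1024\epsilon^2)}$. The probability that the event occurs for $h$ functions and some pair of net points is at most
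\[
e^{16NL}(Mp)^h\le e^{(16-C_0/1024)NL}\le0.01 .
\]

\medskip\noindent\emph{Step 4: conclusion.}
Take an $\epsilon/2$-net of $\X$ of size at most $e^{3NL}$. By Step 1 and Hoeffding's inequality, every net point has at least $3M/4$ functions that are $3$-sharp, except with probability $e^{3NL-M/32}\le0.05$. Assume this event and that of Step 3. By (A), every image has at least $3M/4-h\ge M/2$ functions that are $2$-sharp.

Let $d(x,y)<\epsilon$. The row that $y$ selects entirely contains at least $\ell/2\ge2h$ functions that are $2$-sharp for $y$. By (A), at least $h$ of them are $1$-sharp for $x$. The image $x$ therefore selects $h$ functions from this row that are $1$-sharp for it. One of these is not disturbed by $(x,y)$. Both images select it, and (B) gives $d_F(x,y)\le\alpha$. \qed

\end{document}
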